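# A Short Proof that Constraint Satisfaction Reconfiguration is Fixed-Parameter Tractable by Domain Size and Tree-Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In constraint satisfaction reconfiguration, one must decide whether two solutions of a constraint system are linked by single-variable changes that never violate a constraint. Hatanaka, Ito and Zhou proved by kernelization that this problem is fixed-parameter tractable when the parameter is the domain size plus the tree-depth of the primal graph. We give a short proof that uses no reduction rule. It consists of one recurrence for regular languages and the identity $L\cap L=L$. The same method proves their theorem on list homomorphisms to a simple graph, parameterized by domain size plus modular-width. We also reprove their two algorithms for domain size plus vertex cover number, and give a direct proof of their theorem on binary constraints with few non-Boolean variables.

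## 1 Introduction

A *reconfiguration* problem asks whether one solution of a search problem can be turned into another through small steps, each of which produces a solution. For example, given two proper colorings of a graph, we may try to pass from one to the other by recoloring vertices one by one.

Hatanaka, Ito and Zhou [9] studied this question for the constraint satisfaction problem, of which coloring is a special case. Their most general positive result allows arbitrary constraints of arbitrary arity: the problem is fixed-parameter tractable when parameterized by the domain size and the tree-depth together. We regard this as the main theorem of [9].

In this paper, we give a simpler proof of it. A transformation is written as a word, and the words that extend into a subtree of the decomposition form a regular language. These languages satisfy a one-line recurrence. Once repeated operands of intersections are dropped, the unfolded recurrence has bounded size and can be evaluated directly.

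Since [9] does not single out one theorem, we also reprove the four other fixed-parameter algorithms established in its appendices (see Table 1). We do not revisit its hardness results or its classification for fixed domain sizes.

## 2 Problem definition and results

### 2.1 The problem

Let $G=(V,E)$ be a hypergraph with $n$ vertices, and let $D$ be a *domain* of $k$ values. Each hyperedge $X\in E$ carries an explicitly listed *constraint* $\mathcal C(X)\subseteq D^X$. A mapping $f\colon V\to D$ is a *solution* if $f|_X\in\mathcal C(X)$ for all $X\in E$.

A *reconfiguration sequence* is a sequence of solutions in which consecutive members differ on at most one vertex. Its *length* is the number of changes made. Two solutions are *reconfigurable* if such a sequence joins them.

The problem **CSR** asks, given $(G,D,\mathcal C)$ and two solutions $f_s$ and $f_t$, whether they are reconfigurable. Its *shortest variant* asks whether this is possible within a given length. We consider two special cases.

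- In **2-CSR**, every hyperedge has at most two vertices.
- In **LHR** (list homomorphism reconfiguration), we are given a graph $G$, a simple undirected graph $H$ on $D$, and lists $\mathcal L(v)\subseteq D$. The constraints are $f(v)\in\mathcal L(v)$ for each vertex $v$, and $f(v)f(w)\in E(H)$ for each edge $vw$. We treat the former as constraints on hyperedges of size one.

The *primal graph* of $G$ joins two vertices whenever they share a hyperedge. We write $\mathsf{td}$, $\mathsf{mw}$ and $\mathsf{vc}$ for its tree-depth, modular-width and vertex cover number. In a general instance, the *list* of a vertex $v$ consists of the values that $v$ takes in the tuples of the constraints. A vertex is *non-Boolean* if its list has more than two values, and $\mathsf{nb}$ is the number of such vertices. The notation $O^*$ hides factors polynomial in the input size.

### 2.2 Known and related results

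Wrochna [16] proved the tree-depth theorem for homomorphisms of loopless digraphs. His argument is the shortest earlier one that we know of. It invokes a theorem of Nešetřil and Ossona de Mendez [13], adapted to digraphs, by which a labeled graph of bounded tree-depth maps homomorphically to a subgraph of bounded size. It then lifts reconfiguration sequences along this homomorphism. To cover CSR in this way, one needs an algorithmic version of that structural theorem for labeled hypergraphs.

Hatanaka et al. [9] carry out the compression of hypergraphs directly. They define when two subhypergraphs are identical, and prove that deleting one of them preserves solutions and reconfigurability. They then introduce tuples that detect identical subhypergraphs, and bound the size of the kernel. Their modular-width theorem combines the same rule with the kernelization for list colorings in [8].

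For the parameter $k+\mathsf{nb}$, the proof in [9] contracts the solution graph. To make the contraction sound, it first repeatedly eliminates vertices on cycles of an implication graph, building on the Boolean case of Gopalan et al. [6]. This theorem was later applied to constraint logic [7].

### 2.3 Our contribution

All five theorems in Table 1 are due to [9]. Our contribution lies in the proofs, chiefly those of Theorems 1, 2 and 8.

**Table 1.** The theorems and the tools used to prove them.

| Problem | Result | Proof in [9] | Proof here |
|---|---|---|---|
| CSR | FPT in $k+\mathsf{td}$ [Thm. 1] | reduction rule, detection, kernel bound | recurrence (2) |
| LHR | FPT in $k+\mathsf{mw}$ [Thm. 2] | reduction rule, kernel of [8] | recurrence (3) |
| shortest CSR | FPT in $k+\mathsf{vc}$ [Thm. 6] | weighted reduction rule | same idea, in one step |
| CSR | $O^*(k^{O(\mathsf{vc})})$ [Thm. 7] | contracted solution graph | same idea, stated directly |
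| 2-CSR | $O^*(k^{O(\mathsf{nb})})$ [Thm. 8] | implication graphs, preprocessing, contraction | majority of three solutions |

The proofs of Theorems 1 and 2 never modify the instance. They therefore need no isomorphisms of subinstances, no bounded-size homomorphic images, and no lifting of sequences. What remains of the earlier proofs is the familiar count of labeled trees of bounded depth, which appears in Lemma 5. As before, the dependence on the parameter is a tower of exponentials.

Several ingredients come from elsewhere.

- Our boxes are the multihomomorphisms of the Hom complex. For graphs, Lemma 4 is the known correspondence between recoloring and paths in that complex [2, 3].
- Combining regular languages of local plans along a tree is a method of factored planning [5]. Bonsma and Paulusma [1] give a related dynamic program for recoloring.
- The use of the clique number in Section 3.3 comes from [8].
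- Section 5 uses the propagation of Even, Itai and Shamir [4], the classical closure of 2-SAT under majority [15], and the greedy procedure of [6]. Applying an operation along a reconfiguration sequence also goes back to [6]. Kimura [10] studies partial operations in reconfiguration systematically.

Apart from textbook facts on finite automata, the only results we use without proof are those that supply the two graph decompositions.

### 2.4 Preliminary

The components of the primal graph can be handled separately, and their shortest lengths add up. A component with one vertex is trivial. We thus assume that the primal graph is connected and that $n\ge2$. In particular, every solution gives each vertex a value from its list.

## 3 Fixed-parameter algorithms with respect to graph parameters

This section proves the following two theorems.

**Theorem 1.** *CSR is fixed-parameter tractable with parameter $k+\mathsf{td}$.*

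**Theorem 2.** *LHR is fixed-parameter tractable with parameter $k+\mathsf{mw}$.*

### 3.1 Schedules and expressions

Let $\Sigma$ be the set of non-empty subsets of $D$. A *box* on $U\subseteq V$ is a mapping $B\colon U\to\Sigma$. Its *members* are the mappings $f\in D^U$ with $f(v)\in B(v)$ for all $v\in U$. The box is *valid* if $\prod_{v\in X}B(v)\subseteq\mathcal C(X)$ for every hyperedge $X\subseteq U$.

**Definition 3.** A *schedule* on $U$ is a word $B_1\cdots B_m$, with $m\ge1$, of valid boxes on $U$ such that every $v\in U$ satisfies
$$
f_s(v)\in B_1(v),\qquad B_j(v)\cap B_{j+1}(v)\ne\emptyset\quad(1\le j<m),\qquad f_t(v)\in B_m(v). \tag{1}
$$

Each condition in this definition concerns a single vertex or a single hyperedge. The global rule that only one vertex may move at a time has disappeared. In particular, restricting every box of a schedule to a subset of $U$ gives a schedule on that subset.

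**Lemma 4.** *The solutions $f_s$ and $f_t$ are reconfigurable if and only if there is a schedule on $V$.*

*Proof.* Let $f_0,\dots,f_m$ be a reconfiguration sequence from $f_s$ to $f_t$, where we may assume $m\ge1$. Put $B_j(v)=\{f_{j-1}(v),f_j(v)\}$. The only members of $B_j$ are $f_{j-1}$ and $f_j$, so $B_j$ is valid, and (1) holds.

Conversely, given a schedule, put $f_0=f_s$ and $f_m=f_t$. For $1\le j<m$, choose a common member $f_j$ of $B_j$ and $B_{j+1}$. Changing $f_{j-1}$ into $f_j$ vertex by vertex visits only members of $B_j$, and these are solutions. ∎

Let $K(U)$ be the set of schedules on a non-empty set $U$. Once $U$ is ordered, a box is a tuple in $\Sigma^{|U|}$, which carries no vertex names. The language $K(U)$ is accepted by the finite automaton that remembers the last letter read. This automaton has at most $2^{k|U|}$ states and can be built in time $O^*(2^{O(k|U|)})$.

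For a language $L$ over an alphabet $\Gamma$ and a relation $\rho\subseteq\Gamma\times\Gamma$, let
$$
\rho(L)=\{b_1\cdots b_m:\text{some } a_1\cdots a_m\in L\text{ has }(a_j,b_j)\in\rho\text{ for all }j\}.
$$
An *expression* over $\Gamma$ is a term built from finite automata by two operations: applying a relation, and intersecting any positive number of operands. It denotes a language in the evident way.

**Lemma 5.** *Suppose that the depth of an expression, the size of its alphabet, and the number of states of each of its automata are at most $p$. Then deciding whether its language is empty is fixed-parameter tractable with parameter $p$.*

*Proof.* Number the states of each automaton $1,2,\dots$. Working from the inside out, sort the operands of each intersection as strings and drop the repeats. This takes polynomial time, and it preserves the language because $L\cap L=L$.

Let $c=c(p)$ bound the number of possible automata and relations. The number of sorted, repeat-free expressions of depth at most $j$ is at most $e_j$, where
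$$
e_0=c,\qquad e_{j+1}=c+c\,e_j+2^{e_j}.
$$
Thus the remaining expression has depth at most $p$ and at most $e_p$ operands in each intersection. Its size is therefore bounded by a computable function of $p$. Convert it into a nondeterministic automaton, taking products for intersections and relabeling transitions for relations, and test this automaton for emptiness. ∎

### 3.2 Proof of Theorem 1

A *tree-depth decomposition* is a rooted tree on $V$ in which, of any two vertices sharing a hyperedge, one is an ancestor of the other. Its depth is the largest number of vertices on a path from the root to a leaf, and $\mathsf{td}$ is the least possible depth. A decomposition of depth $\mathsf{td}$ can be computed in time $O^*(2^{O(\mathsf{td}^2)})$ [14]. Fix one.

For a vertex $v$, let $P_v$ be the set of vertices on the path from the root to $v$, taken in that order. Let $U_v$ consist of $P_v$ and all descendants of $v$. Define
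$$
W_v=\{\text{restrictions to }P_v\text{ of the schedules on }U_v\}.
$$
All these languages are over the alphabet $\Sigma\cup\Sigma^2\cup\dots\cup\Sigma^{\mathsf{td}}$. Let $\pi$ be the relation that deletes the last entry of a tuple of length at least two. We claim that
$$
W_v\;=\;K(P_v)\;\cap\bigcap_{w\text{ child of }v}\pi(W_w). \tag{2}
$$

The inclusion $\subseteq$ follows by restriction. For the converse, take a word $x$ in the right-hand side. It is a schedule on $P_v$, and it extends to a schedule on $U_w$ for each child $w$. Any two of the sets $U_w$ meet exactly in $P_v$, so $x$ and its extensions merge into one word of boxes on $U_v$ satisfying (1). Every hyperedge contained in $U_v$ is contained in $P_v$ or in a single $U_w$. Hence the merged boxes are valid, and $x\in W_v$.

For the root $r$ we have $U_r=V$. By Lemma 4, the answer is yes exactly when $W_r\ne\emptyset$. Unfolding (2) gives an expression for $W_r$ with $O(n)$ operations and depth at most $2\,\mathsf{td}$. Its automata have at most $2^{k\cdot\mathsf{td}}$ states, and it can be written down in time $O^*(2^{O(k\cdot\mathsf{td})})$. Lemma 5 completes the proof. ∎

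### 3.3 Proof of Theorem 2

We use the *modular decomposition* of the graph $G$, which is computable in linear time [12]; see also [11]. It is a rooted tree of vertex sets with the following properties.

- The root is $V$, and the leaves are the singletons.
- The children $M_1,\dots,M_q$ of an inner node partition it, and $q\ge2$. Any two of them are either *joined* by all possible edges or have no edge between them.
- An inner node is *parallel* if no two children are joined, *series* if all pairs are joined, and *prime* otherwise.
- A parallel node has no parallel child. Every child of a series or prime node is joined to some sibling.

The modular-width $\mathsf{mw}$ is the largest number of children of a prime node, or $0$ if there is none.

For a node $M$, let $W_M$ be the set of words $A_1\cdots A_m$ over $\Sigma$ for which some schedule $B_1\cdots B_m$ on $M$ has $B_j(v)\subseteq A_j$ for all $j$ and all $v\in M$. By Lemma 4, the answer is yes exactly when $W_V\neq\emptyset$. We claim that
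$$
W_M=\begin{cases}
\sigma(K(M)) & \text{if $M$ is a leaf},\\[2pt]
\bigcap_{i} W_{M_i} & \text{if $M$ is parallel},\\[2pt]
\rho_M\bigl(\bigcap_{i}\varepsilon_i(W_{M_i})\bigr) & \text{otherwise}.
\end{cases} \tag{3}
$$
Here $\sigma$ relates a set to its supersets, and $\varepsilon_i$ relates $A\in\Sigma$ to all tuples in $\Sigma^q$ whose $i$-th entry is $A$. The relation $\rho_M$ relates $(A^1,\dots,A^q)$ to $A$ if every $A^i$ is contained in $A$, and $A^i$ is completely adjacent to $A^{i'}$ in $H$ whenever $M_i$ and $M_{i'}$ are joined.

The first case is the definition. The second holds because no edge runs between different children. In the third case, $\subseteq$ follows by taking $A^i_j=\bigcup_{v\in M_i}B_j(v)$ for a given schedule on $M$. For $\supseteq$, merge the schedules on the children. The definition of $\rho_M$ makes the merged boxes valid on all edges between different children.

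It remains to bound the parameters in Lemma 5. Since $f_s$ is a homomorphism to a loopless graph on $k$ vertices, every clique of $G$ has at most $k$ vertices. A series node therefore has at most $k$ children, so the alphabet $\bigcup_{1\le q\le\max(k,\mathsf{mw})}\Sigma^q$ suffices.

Now follow the path from the root to a leaf $\{v\}$. At each series or prime node, pick a vertex in a child that is joined to the child containing $v$. The picked vertices form a clique together with $v$. Hence the path has at most $k-1$ such nodes, and at most $k$ parallel nodes. Unfolding (3) thus gives an expression with $O(n)$ operations and depth at most $4k$, whose automata have at most $2^k$ states. Lemma 5 applies. ∎

## 4 Vertex cover

The two proofs in this section keep the ideas of [9] and only shorten their execution.

**Theorem 6.** *The shortest variant of CSR is fixed-parameter tractable with parameter $k+\mathsf{vc}$.*

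**Theorem 7.** *CSR can be solved in time $O^*(k^{O(\mathsf{vc})})$.*

The endpoints of a maximal matching of the primal graph form a vertex cover $Z$ with $|Z|\le2\,\mathsf{vc}$. Every hyperedge has at most one vertex outside $Z$. Call $a\in D^Z$ *admissible* if it satisfies all constraints within $Z$. For $v\notin Z$, let $S_v(a)$ be the set of values for $v$ that, together with $a$, satisfy all constraints involving $v$. Then
$$
f\text{ is a solution}\iff f|_Z\text{ is admissible and }f(v)\in S_v(f|_Z)\text{ for all }v\notin Z. \tag{4}
$$
Consequently, two solutions that agree on $Z$ are reconfigurable by changing each differing vertex once.

*Proof of Theorem 6.* Group the vertices outside $Z$ into classes according to the triple $(f_s(v),f_t(v),S_v)$, and make each vertex of $Z$ a class of its own. There are at most $c=|Z|+k^2\,2^{k^{|Z|+1}}$ classes. At most $k^c$ solutions are constant on every class, and they include $f_s$ and $f_t$. Join two of them if they differ on exactly one class, by an edge whose weight is the size of that class.

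By (4), a path in this graph expands into a reconfiguration sequence whose length is the weight of the path. Conversely, take a reconfiguration sequence from $f_s$ to $f_t$. In each class, choose a vertex that changes least often, and let the whole class copy its values throughout. By (4), all resulting mappings are solutions. After repeats are removed, they form a walk whose weight is at most the original length. One shortest-path computation therefore gives the optimum. ∎

*Proof of Theorem 7.* Join two admissible mappings $a,b\in D^Z$ if they differ on one vertex and $S_v(a)\cap S_v(b)\ne\emptyset$ for all $v\notin Z$. By (4), this happens exactly when a single change at a vertex of $Z$ takes some solution extending $a$ to one extending $b$. Solutions that agree on $Z$ are reconfigurable. Hence the answer is yes exactly when $f_s|_Z$ and $f_t|_Z$ are connected in this graph, which can be tested in time $O^*(k^{2\,\mathsf{vc}})$. ∎

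## 5 Non-Boolean vertices

**Theorem 8.** *2-CSR can be solved in time $O^*(k^{\mathsf{nb}})$. In particular, it is fixed-parameter tractable with parameter $k+\mathsf{nb}$, and solvable in polynomial time if $k=2$.*

Let $f,g,h$ be solutions such that at least two of them agree at each vertex. Let $\operatorname{maj}(f,g,h)$ give each vertex this majority value. Then $\operatorname{maj}(f,g,h)$ *is a solution*. Indeed, at each vertex at most one of $f,g,h$ is outvoted. A hyperedge has at most two vertices, so one of the three solutions agrees with the majority on the whole hyperedge.

Let $N$ be the set of non-Boolean vertices. For $a\in D^N$, let $F_a$ be the set of solutions extending $a$. We first choose a representative of each non-empty $F_a$.

**Lemma 9.** *Given $a\in D^N$, one can in polynomial time either determine that $F_a=\emptyset$ or find $r_a\in F_a$ with the following property: every $g\in F_a$ that is reconfigurable to $f_s$ is reconfigurable to $r_a$ within $F_a$.*

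*Proof.* Let $r$ equal $a$ on $N$ and $f_s$ elsewhere, and mark the vertices of $N$. We maintain the invariant that $r$ agrees with every member of $F_a$ on the marked vertices, and with $f_s$ on the others.

Suppose that $r$ violates the constraint of a hyperedge $X$. Since $f_s$ is a solution, $X$ has a marked vertex. If all its vertices are marked, then $F_a=\emptyset$. Otherwise $X$ has exactly one unmarked vertex $w$, and no member of $F_a$ takes the value $r(w)$ at $w$. As $w\notin N$, its list has at most one other value. If there is none, then $F_a=\emptyset$. If there is one, assign it to $w$ and mark $w$.

After at most $n$ such repairs, we have found that $F_a=\emptyset$ or obtained a solution $r_a\in F_a$. In the latter case, the invariant gives $\operatorname{maj}(g,r_a,f_s)=r_a$ for every $g\in F_a$.

Let $h_0,\dots,h_m$ be a reconfiguration sequence from $g\in F_a$ to $f_s$. Each $\operatorname{maj}(g,r_a,h_j)$ is defined and lies in $F_a$, because $g$ and $r_a$ agree on $N$ and all other lists have at most two values. These solutions form a reconfiguration sequence from $g$ to $r_a$. ∎

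The *greedy procedure* from a solution $f$ toward a solution $g$ works as follows. As long as possible, it picks a vertex on which the current solution differs from $g$ and gives it its value in $g$, provided that the result is a solution. It stops after at most $n$ steps. Call a reconfiguration sequence *two-valued* if no vertex takes more than two values in it.

**Lemma 10.** *If a two-valued sequence joins $f$ and $g$, then the greedy procedure from $f$ reaches $g$, whatever choices it makes.*

*Proof.* Let $f'\ne g$ be the current solution. Undoing the greedy steps and then following the given sequence yields a two-valued sequence from $f'$ to $g$. Among the vertices on which $f'$ and $g$ differ, let $v$ be the first to change in it. Let $h$ be the solution just after this change. Then $h(v)=g(v)$, and $\operatorname{maj}(f',g,h)$ is $f'$ with the value of $v$ replaced by $g(v)$. This mapping is a solution, so the procedure can continue. ∎

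*Proof of Theorem 8.* Form a directed graph whose nodes are $f_s$, $f_t$ and all the solutions $r_a$. Draw an arc from $f$ to $g$ if they differ on at most one vertex of $N$ and the greedy procedure from $f$ reaches $g$. There are at most $k^{\mathsf{nb}}+2$ nodes, each with $O(k\cdot\mathsf{nb}+1)$ candidate arcs. We can therefore test in time $O^*(k^{\mathsf{nb}})$ whether $f_t$ is reachable from $f_s$. If it is, the two solutions are reconfigurable.

Conversely, let $h_0,\dots,h_m$ be a reconfiguration sequence from $f_s$ to $f_t$, and put $a_j=h_j|_N$. By Lemma 9, $h_j$ is reconfigurable to $r_{a_j}$ within $F_{a_j}$. Hence $r_{a_{j-1}}$ is reconfigurable to $r_{a_j}$ within $F_{a_{j-1}}\cup F_{a_j}$, by way of $h_{j-1}$ and $h_j$. Any sequence within the union of two sets $F_a$ is two-valued. By Lemma 10,
$$
f_s,\ r_{a_0},\ r_{a_1},\ \dots,\ r_{a_m},\ f_t
$$
is a walk in the directed graph. ∎

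## 6 Conclusion

Once reconfiguration sequences are replaced by schedules, the algorithms of [9] for CSR with parameter $k+\mathsf{td}$ and for LHR with parameter $k+\mathsf{mw}$ each reduce to one recurrence. For 2-CSR with parameter $k+\mathsf{nb}$, the majority operation makes preprocessing unnecessary.

Our languages do not record how many changes take place inside a subtree. The proofs therefore do not answer the question of [9] whether Theorems 1 and 2 extend to the shortest variant.
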